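# SHARP STATE ERROR ESTIMATES FOR $P_1$ FINITE ELEMENT METHODS FOR A PLANAR STATE-CONSTRAINED OPTIMAL CONTROL PROBLEM WITH NEUMANN BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the state error of two $P_1$ finite element methods, with and without mass lumping, for a planar elliptic optimal control problem. The state is bounded above by an obstacle in $H^3\cap W^{2,\infty}$ whose normal derivative exceeds the Neumann datum. For quasi-uniform meshes on convex polygons and for suitably graded meshes, the known $H^1$ bound $O(|\ln h|^{1/2}h)$ improves to $o(|\ln h|^{1/2}h)$ for fixed data. No rate can be attached to this improvement. On an explicit quasi-uniform family of meshes of a square, every proposed rate is violated along a subsequence by a fixed obstacle, even in negative norms on arbitrarily small open sets.

## 1. Introduction

Let $\Omega$ be a bounded polygon in $\mathbb R^2$, let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(\Omega)$, and put $a(y,v)=(\nabla y,\nabla v)+(y,v)$. The subject of this paper is the problem

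$$\text{Find }(\bar y,\bar u)=\operatorname*{argmin}_{(y,u)}\Big[\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2\Big],\tag{1.1}$$

where $(y,u)\in H^1(\Omega)\times L^2(\Omega)$ is subject to

$$a(y,v)=(u,v)+\int_{\partial\Omega}gv\,ds\quad\forall\,v\in H^1(\Omega),\qquad y\le\psi\ \text{ in }\Omega.\tag{1.2}$$

The standing assumptions are:

(i) $y_d\in L^2(\Omega)$ and $\beta>0$;

(ii) $g=\partial\zeta_g/\partial n$ with $\zeta_g\in H^4(\Omega)$;

(iii) $\psi\in H^3(\Omega)\cap W^{2,\infty}(\Omega)$ and $\partial\psi/\partial n>g$ on $\partial\Omega$.

Brenner, Oh and Sung [5] analyzed two $P_1$ finite element methods (FEMs) for (1.1)–(1.2), the second of which uses mass lumping. For both they proved

$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_{H^1(\Omega)}+\|R_h\bar y-\bar y_h\|_{L^\infty(\Omega)}\le C\big(|\ln h|^{\frac12}h+h^\tau\big),\tag{1.3}$$

where $R_h$ is the Ritz projection. One has $\tau=1$ for quasi-uniform meshes on convex domains and for meshes graded around the reentrant corners. We only consider these two cases, since the logarithmic term is absorbed by $h^\tau$ when $\tau<1$.

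The state estimates in (1.3) are inherited from the control estimate, so they appear wasteful. The computations in [5, Section 7] with $\tau=1$ show order $1$ in $H^1$ and higher orders in $L^2$. Our goal is to determine how much can be gained under (i)–(iii). We prove the following for both FEMs.

- For fixed data, the two state errors in (1.3) are $o(|\ln h|^{1/2}h)$ (Theorem 5.1).
- This is not uniform in the data. There are quasi-uniform meshes of a square, made of congruent right triangles, and $h$-dependent obstacles bounded in $H^3\cap C^{2,1/2}$, for which the state error is at least $c|\ln h|^{1/2}h$ for all small $h$. This holds in $H^{-m}(U)$ for every $m\ge0$ and every nonempty open $U\subset\Omega$, with $c=c(m,U)>0$ (Theorem 6.1).
- Given any positive function $\omega(h)\to0$, there is one fixed obstacle for which, along a subsequence of the same meshes, the state error in each of these norms eventually exceeds $\omega(h)|\ln h|^{1/2}h$ (Theorem 6.2).

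In particular the discrete states need not be quasi-optimal in $H^1$, and they need not converge with first order even in $L^2$.

Upper bounds for $P_1$ FEMs with state constraints can be found in [10, 15, 8, 4, 5], and the optimality of an abstract estimate for variational discretizations is discussed in [19]. Brenner [3, Section 4] lists as an open problem the justification of the faster convergence observed in lower order norms. For the Neumann problem and the two $P_1$ FEMs, our lower bounds show that this requires further assumptions on the data or the meshes. The closest negative result that we know of is due to Christof and Meyer [9], who showed that duality estimates can fail for second order obstacle problems. The logarithm in the pointwise error of the Ritz projection is known to be necessary [11, 13], and expansions of that error on piecewise uniform meshes go back at least to [2]. Lemma 6.1 below is a version of this phenomenon with a coarse mesh size that tends to zero.

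Both our upper and lower bounds come from an approximate balance of the horizontal forces on the obstacle (Lemma 4.4), which is obtained by a computation of the classical Rellich type. Combined with Hedberg's synthesis theorem [12, 1], it forces the rescaled error to converge weakly to zero. In the examples the active set is a slightly rippled curve. The logarithmic peaks of the Ritz error draw the discrete multiplier to the crests of the ripples, and the resulting net force displaces the state throughout $\Omega$.

Sections 2 and 3 describe the continuous and discrete problems, and Section 4 contains the estimates common to both bounds. The upper bound is proved in Section 5 and the lower bounds in Section 6. Section 7 contains some concluding remarks.

We write $A\lesssim B$ for $A\le CB$ with $C$ independent of $h$. We always take $h$ sufficiently small and abbreviate

$$t=t_h=|\ln h|^{\frac12}h.$$

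## 2. The Continuous Problem

Let $\mathscr L=-\Delta+1$. Denote by $V_g$ the set of solutions of the state equation in (1.2) as $u=\mathscr Ly$ ranges over $L^2(\Omega)$, and write $V=V_0$. We equip $V$ with the norm $\|z\|_V=\|\mathscr Lz\|$ and the equivalent inner product

$$b(y,z)=(y,z)+\beta(\mathscr Ly,\mathscr Lz).$$

By elliptic regularity $V$ embeds continuously in $H^2_{loc}(\Omega)$ and compactly in $H^1(\Omega)\cap C(\bar\Omega)$. It contains all $H^2$ functions with compact support in $\Omega$.

**Optimality conditions.** Put $w=\psi-\bar y\ge0$. We take the following facts from [5, Section 2] and [7, Appendix]. The zero set $\mathfrak A$ of $w$ in $\bar\Omega$ is a compact subset of $\Omega$. We have $\bar y\in H^3_{loc}(\Omega)\cap W^{2,\infty}_{loc}(\Omega)$ and $\bar u\in H^1(\Omega)$. There is a finite measure $\lambda\ge0$ supported on $\mathfrak A$ (it is $-\mu$ in [5]) such that

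$$\beta a(\bar u,v)+(\bar y-y_d,v)=-\int v\,d\lambda\qquad\forall\,v\in H^1(\Omega).\tag{2.1}$$

Note that $\nabla w=0$ on $\mathfrak A$.

We can therefore choose open sets $G\subset\subset G'\subset\subset\Omega$ and a number $M$ such that $w\ge1/M$ on $\bar\Omega\setminus G$ and

$$\|\bar y\|_{W^{2,\infty}(G')}+\|w\|_{W^{2,\infty}(G')}+\|w\|_{H^3(G')}+\|\bar u\|_{H^1(\Omega)}+\|y_d\|+\|\zeta_g\|_{H^2(\Omega)}\le M.\tag{2.2}$$

**Fine properties of Sobolev functions.** The abbreviation q.e. means outside a set of zero $H^1$ capacity. We use the following standard facts (cf. [1, Chapters 6 and 7]).

A function in $H^1_{loc}$ has Lebesgue points q.e., and we always represent it by its Lebesgue values. A sequence that converges in $H^1$ has a subsequence that converges q.e. Since $\lambda\ge0$ defines a bounded functional on $H^1(\Omega)$, it vanishes on sets of zero capacity, and in particular it has no atoms. Every $v\in H^1(\Omega)$ is $\lambda$-integrable, and the right-hand side of (2.1) is an ordinary integral.

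We also need Hedberg's theorem [12], in the multiplier form given in [1, Theorem 9.1.3].

**Lemma 2.1** (Hedberg). *Let $F\subset\Omega$ be compact, and let $v\in H^2_{loc}(\Omega)$ satisfy $v=0$ on $F$ and $\nabla v=0$ q.e. on $F$. Then there are $\chi_n\in C_c^\infty(\Omega)$ with $0\le\chi_n\le1$, equal to $1$ near $F$ and supported within distance $1/n$ of $F$, such that $\|\chi_nv\|_{H^2(\Omega)}\to0$.*

## 3. The Discrete Problems

Let $\mathscr T_h$ be shape regular triangulations with maximal diameter $h$. We assume either that $\Omega$ is convex and $\mathscr T_h$ is quasi-uniform, or that $\mathscr T_h$ is graded as in [5, Section 4], so that $\tau=1$. In both cases the triangles that meet a fixed compact subset of $\Omega$ have diameters $h_T$ comparable to $h$.

Let $V_h\subset H^1(\Omega)$ be the $P_1$ space and $I_h$ the nodal interpolation operator. For $v,\varphi\in V_h$ put

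$$[v,\varphi]=(v,\varphi)\ \text{ for the first FEM},\qquad[v,\varphi]=\int_\Omega I_h(v\varphi)\,dx\ \text{ for the second FEM}.$$

Then $[v,v]$ is comparable to $\|v\|^2$, and (cf. [18, Chapter 15])

$$|[v,\varphi]-(v,\varphi)|\lesssim\sum_Th_T^2|v|_{H^1(T)}|\varphi|_{H^1(T)}.\tag{3.1}$$

The pair $(\bar y_h,\bar u_h)\in V_h\times V_h$ minimizes $\frac12\|y_h-y_d\|^2+\frac\beta2[u_h,u_h]$ subject to

$$a(y_h,v)=[u_h,v]+\int_{\partial\Omega}gv\,ds\quad\forall\,v\in V_h,\qquad y_h\le I_h\psi.\tag{3.2}$$

These are the methods of [5, Sections 3.1 and 3.2]. By the Karush-Kuhn-Tucker conditions there is a measure $\lambda_h=\sum_p\lambda_p\delta_p\ge0$, carried by the vertices $p$ where $\bar y_h(p)=\psi(p)$, such that

$$\beta a(\bar u_h,v)+(\bar y_h-y_d,v)=-\int v\,d\lambda_h\qquad\forall\,v\in V_h.\tag{3.3}$$

## 4. Preliminary Estimates

In this section the constants, and the threshold for $h$, depend on $(y_d,g,\psi)$ only through $G$, $G'$ and $M$. This uniformity is needed in Section 6.

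### 4.1. The Operator $R_h$

The operator $R_h$ is the $a$-orthogonal projection onto $V_h$. We recall from [5, Section 4] and [6] that

$$\|z-R_hz\|+h\|z-R_hz\|_{H^1(\Omega)}\lesssim h^2\|z\|_V,\qquad\|z-R_hz\|_{L^\infty(\Omega)}\lesssim t\|z\|_V\tag{4.1}$$

for $z\in V$. The same estimates hold for $z=\bar y$ with $M$ in place of $\|z\|_V$, and $\|\bar u-R_h\bar u\|\lesssim h$ by duality. We also have the discrete Sobolev inequality

$$\|v\|_{L^\infty(\Omega)}\lesssim|\ln h|^{\frac12}\|v\|_{H^1(\Omega)}\qquad\forall\,v\in V_h.\tag{4.2}$$

An inverse estimate for $I_hz-R_hz$ gives, with the sum taken over vertices,

$$\Big(\sum_{p\in G}|(z-R_hz)(p)|^2\Big)^{\frac12}\lesssim h\|z\|_V\qquad\forall\,z\in V.\tag{4.3}$$

For $G_0\subset\subset G'$ and $v\in H^1(\Omega)\cap W^{2,\infty}(G')$, the interior estimates of [16, Theorems 1.1 and 1.2] yield

$$\begin{aligned}\|v-R_hv\|_{L^\infty(G_0)}&\lesssim t^2\|v\|_{W^{2,\infty}(G')}+\|v-R_hv\|,\\ \|v-R_hv\|_{W^{1,\infty}(G_0)}&\lesssim h\|v\|_{W^{2,\infty}(G')}+\|v-R_hv\|.\end{aligned}\tag{4.4}$$

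Finally, let $\langle v\rangle_B$ denote the mean of $v$ over $B$. The Poincaré inequality on dyadic annuli gives

$$|\langle v\rangle_{B(p,h)}-\langle v\rangle_{B(p,\delta)}|\le C|\ln h|^{\frac12}|v|_{H^1(B(p,\delta))}\qquad(h\le\delta\le1)\tag{4.5}$$

with an absolute constant $C$.

### 4.2. The Lifted Error

The first lemma is essentially (1.3). We include a proof because of the required uniformity.

**Lemma 4.1.** *We have $\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_{L^\infty(\Omega)}\lesssim t$. The masses of $\lambda$ and $\lambda_h$ are bounded, and $\operatorname{supp}\lambda_h\subset\{w\le Ct\}\subset G$.*

*Proof.* Let $q_h=R_h\bar u-\bar u_h$, $d_h=R_h\bar y-\bar y_h$ and $X=\|q_h\|+\|d_h\|$. For $v\in V_h$ we have

$$a(d_h,v)=[q_h,v]+\varepsilon(v),\qquad\beta a(q_h,v)+(\bar y-\bar y_h,v)=\int v\,d(\lambda_h-\lambda),\tag{4.6}$$

where $\varepsilon(v)=(\bar u,v)-[R_h\bar u,v]$. By (3.1) and a local inverse estimate, $|\varepsilon(v)|\lesssim h\|v\|$. Taking $v=1$ in (2.1) and (4.6) gives $\lambda(\bar\Omega)\lesssim1$ and $\lambda_h(\bar\Omega)\lesssim1+X$.

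On $\operatorname{supp}\lambda_h$ we have $d_h=R_h\bar y-\bar y-w$. This is at most $Ct^2$ in $G$ by (4.4), and it is negative outside $G$ by (4.1). On $\mathfrak A$ we have

$$d_h\ge(R_h\bar y-\bar y)+(\psi-I_h\psi)\ge-Ct^2.$$

Testing the two equations in (4.6) with $q_h$ and $d_h$ respectively, we find $X^2\lesssim hX+t^2(1+X)$. Hence $X\lesssim t$.

The first equation in (4.6) now shows that $d_h=R_hz$ for some $z\in V$ with $\|z\|_V\lesssim t$, so the maximum norm bound follows from (4.1). Lastly, $w=\bar y_h-\bar y$ on $\operatorname{supp}\lambda_h$. □

Define the lifted error $e_h\in V$ and the remainder $\rho_h$ by

$$\mathscr Le_h=\bar u-\bar u_h,\qquad R_h\bar y-\bar y_h=e_h+\rho_h.\tag{4.7}$$

Then $\|e_h\|_V\lesssim t$, and

$$\psi-\bar y_h=w+e_h+(\bar y-R_h\bar y)+\rho_h.\tag{4.8}$$

**Lemma 4.2.** *We have $\rho_h=R_he_h-e_h+r_h$, where $r_h\in V_h$ and $\|r_h\|_{H^1(\Omega)}\lesssim ht$. Moreover,*

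$$\|\rho_h\|_{H^1(\Omega)}+\|\bar y-\bar y_h-e_h\|\lesssim ht,\qquad\|\rho_h\|_{L^\infty(\Omega)}\lesssim t^2,\tag{4.9}$$

$$e_h\ge-Ct^2\ \text{ on }\mathfrak A,\qquad e_h\le Ct^2\ \text{ on }\operatorname{supp}\lambda_h,\tag{4.10}$$

$$\Big|b(e_h,z)-\int z\,d(\lambda_h-\lambda)\Big|\lesssim h\|z\|_V\qquad\forall\,z\in V.\tag{4.11}$$

*Proof.* The function $r_h=d_h-R_he_h$ satisfies $a(r_h,v)=(\bar u_h,v)-[\bar u_h,v]$ for $v\in V_h$. By (3.1) and a local inverse estimate,

$$\|r_h\|_{H^1(\Omega)}\lesssim h\Big(\sum_Th_T^2|\bar u_h|_{H^1(T)}^2\Big)^{\frac12}\lesssim h\big(h|R_h\bar u|_{H^1(\Omega)}+\|q_h\|\big)\lesssim ht.$$

Now (4.9) follows from (4.1) and (4.2). The left-hand side of (4.8) is at least $-Ch^2$ on $G$ and vanishes on $\operatorname{supp}\lambda_h$. Together with (4.4) and (4.9), this gives (4.10).

Put $m_h=(\sum_p\lambda_p^2)^{1/2}\lesssim1$. Since $(\bar u_h,\mathscr Lz)=a(\bar u_h,R_hz)$ for $z\in V$, we obtain from (3.3), (4.1) and (4.3) that

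$$\Big|\beta(\bar u_h,\mathscr Lz)+(\bar y_h-y_d,z)+\int z\,d\lambda_h\Big|\lesssim(h^2+hm_h)\|z\|_V.\tag{4.12}$$

Comparing with (2.1) and using (4.9), we arrive at (4.11). □

In particular $\lambda_h-\lambda$ converges weakly to zero as a measure.

**Lemma 4.3.** *We have $m_h\lesssim|\ln h|^{-1/2}$.*

*Proof.* Let $\Theta$ be smooth and nondecreasing, with $\Theta=0$ on $(-\infty,\frac14]$ and $\Theta=1$ on $[\frac12,\infty)$. For a vertex $p\in G$ put $\phi(x)=\Theta(\ln|x-p|/\ln h)$. This function equals $1$ on $B(p,h^{1/2})$, vanishes outside $B(p,h^{1/4})$, and satisfies $|\Delta\phi|\lesssim|\ln h|^{-2}|x-p|^{-2}$. Hence

$$\|\mathscr L\phi\|_{L^1(\Omega)}+\|\phi\|\lesssim|\ln h|^{-1},\qquad\|\phi\|_V\lesssim h^{-\frac12}.$$

Since $\bar u$ is bounded on $G'$, (2.1) gives $\int\phi\,d\lambda\lesssim|\ln h|^{-1}$. By (4.11),

$$\lambda_p\le\int\phi\,d\lambda+Cth^{-\frac12}\lesssim|\ln h|^{-1}.$$

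The lemma follows because $\sum_p\lambda_p\lesssim1$. □

### 4.3. A Balance of Forces

The error in the next lemma is $O(h)$, and hence of smaller order than $t$.

**Lemma 4.4.** *For every $\xi\in[C_c^\infty(G')]^2$ we have*

$$\Big|b(e_h,\xi\cdot\nabla w)+\int\xi\cdot\nabla e_h\,d\lambda\Big|\le C_\xi h.\tag{4.13}$$

*Proof.* Let $B_p=B(p,h)$. These discs have bounded overlap for vertices $p\in G$. Let $\tilde\lambda_h$ be obtained by spreading each mass $\lambda_p$ uniformly over $B_p$. Define $\tilde u\in H^1(\Omega)$ and $\tilde e\in V$ by

$$\beta a(\tilde u,v)+(\bar y_h-y_d,v)=-\int v\,d\tilde\lambda_h\quad\forall\,v\in H^1(\Omega),\qquad\mathscr L\tilde e=\bar u-\tilde u.$$

The Bramble-Hilbert lemma gives $|\langle z\rangle_{B_p}-z(p)|\lesssim h|z|_{H^2(B_p)}$, so (4.12) also holds with $\tilde\lambda_h$ in place of $\lambda_h$. Since $\mathscr L$ maps $V$ onto $L^2(\Omega)$, Lemma 4.3 implies

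$$\|\tilde e-e_h\|_V=\|\tilde u-\bar u_h\|\lesssim|\ln h|^{-\frac12}h.\tag{4.14}$$

We first claim that

$$\int|\nabla(w+\tilde e)|\,d\tilde\lambda_h\lesssim h.\tag{4.15}$$

Let $p\in\operatorname{supp}\lambda_h$ and $c=\langle\nabla(w+e_h)\rangle_{B_p}$. The function $w_h=I_h\psi-\bar y_h\ge0$ vanishes at $p$, so its derivative at $p$ in the direction $-c$ is nonnegative. Thus $c\cdot\nabla w_h\le0$ on some triangle containing $p$, and $|c|\le|c-\nabla w_h|$ on that triangle. By (4.4), (4.8), the Poincaré inequality and $|w|_{H^2(B_p)}\lesssim h$,

$$|c|\lesssim h^{-1}\|c-\nabla w_h\|_{L^2(B_p)}\lesssim h+|e_h|_{H^2(B_p)}+h^{-1}|\rho_h|_{H^1(B_p)}.$$

By the Poincaré inequality again, $\langle|\nabla(w+e_h)|\rangle_{B_p}$ obeys the same bound. We multiply by $\lambda_p$ and sum. The Cauchy-Schwarz inequality, (4.9) and Lemma 4.3 give

$$\int|\nabla(w+e_h)|\,d\tilde\lambda_h\lesssim h+m_ht\lesssim h.$$

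Moreover $\langle|\nabla(\tilde e-e_h)|\rangle_{B_p}\lesssim h$ by (4.5) and (4.14). This proves (4.15).

Because $\nabla w=0$ on $\operatorname{supp}\lambda$, we deduce from (4.15) that

$$\int\xi\cdot\nabla w\,d(\tilde\lambda_h-\lambda)+\int\xi\cdot\nabla\tilde e\,d\lambda+\int\xi\cdot\nabla\tilde e\,d(\tilde\lambda_h-\lambda)=O(h).\tag{4.16}$$

Put $\tilde q=\mathscr L\tilde e\in H^1(\Omega)$, so that $\|\tilde q\|\lesssim t$ and $\tilde e\in H^3_{loc}(\Omega)$. For $v\in V$ we have

$$\int v\,d(\tilde\lambda_h-\lambda)=\beta(\tilde q,\mathscr Lv)+(\bar y-\bar y_h,v).$$

By (4.9) and (4.14), the first term in (4.16) is therefore $b(e_h,\xi\cdot\nabla w)+O(h)$. By (2.1) and (4.14), the second term is $\int\xi\cdot\nabla e_h\,d\lambda+O(h)$.

The commutator of $\mathscr L$ and $\xi\cdot\nabla$ has order two, and hence

$$(\tilde q,\mathscr L(\xi\cdot\nabla\tilde e))=(\tilde q,\xi\cdot\nabla\tilde q)+O(t^2)=-\frac12\int_\Omega(\operatorname{div}\xi)\,\tilde q^2\,dx+O(t^2)=O(t^2).$$

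So the third term in (4.16) is $O(t^2)$, and $t^2\le h$. □

## 5. The Upper Bound

The data are fixed in this section. We will show that every weak limit of $e_h/t$ solves a homogeneous problem that has only the trivial solution. No regularity of $\mathfrak A$ and no strict complementarity are assumed.

### 5.1. The Limit Problem

**Lemma 5.1.** *Suppose that $z\in V$ satisfies*

(a) *$z=0$ on $\operatorname{supp}\lambda$;*

(b) *$b(z,v)=0$ for all $v\in V$ that vanish near $\mathfrak A$;*

(c) *$b(z,\phi z)\le C\int\phi\,d\lambda$ for all nonnegative $\phi\in C_c^\infty(\Omega)$;*

(d) *$b(z,\xi\cdot\nabla w)=-\int\xi\cdot\nabla z\,d\lambda$ for all $\xi\in[C_c^\infty(G')]^2$.*

*Then $z=0$.*

*Proof.* By (c), the distribution $\phi\mapsto b(z,\phi z)$ is a signed measure $\sigma\le C\lambda$. By (b), it is supported on $\mathfrak A$ and $\sigma(\Omega)=b(z,z)$. Suppose that $z\ne0$. Then $\sigma^+\ne0$ and $\sigma^+\le C\lambda$.

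Let $x\in\operatorname{supp}\lambda$ be a Lebesgue point of $\nabla z$ and $D^2w$, as $\lambda$-almost every point is. For $v\in H^2_{loc}$ and $B=B(x,r)$ we have

$$\sup_{x'\in B}|v(x')-v(x)-\langle\nabla v\rangle_B\cdot(x'-x)|\lesssim r|v|_{H^2(B)}=o(r).$$

Hence $z$ and $\nabla w$ are differentiable at $x$. Both vanish on $\operatorname{supp}\lambda$, which has no isolated points. Consequently $\nabla z(x)$ and $D^2w(x)$ annihilate a common unit vector. The matrix $D^2w(x)$ is symmetric, and it is positive semidefinite since $w\ge0$. With $\kappa=\Delta w(x)$ it follows that

$$\kappa=|D^2w(x)|\ge0,\qquad D^2w(x)\nabla z(x)=\kappa\nabla z(x).\tag{5.1}$$

By the Hahn decomposition and inner regularity, there is a compact set $F$ of such points, with $\sigma|_F\ge0$ and $\sigma(F)>0$, that falls under one of the two cases below. For any cutoffs as in Lemma 2.1, dominated convergence gives

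$$\sigma(F)=\lim_{n\to\infty}b(z,\chi_nz).\tag{5.2}$$

*Case 1: $\kappa=0$ on $F$.* For $\xi\in[C_c^\infty(G')]^2$, Lemma 2.1 applies to $\xi\cdot\nabla w$ by (5.1). Using $\chi_n\xi$ in (d), we obtain $\int_F\xi\cdot\nabla z\,d\lambda=0$. Thus $\nabla z=0$ $\lambda$-a.e. on $F$. After shrinking $F$, we may assume that $\nabla z=0$ on $F$ and still $\sigma(F)>0$. Now Lemma 2.1 applies to $z$, and (5.2) gives $\sigma(F)=0$, a contradiction.

*Case 2: $\kappa\ge1/k$ and $|\nabla z|\le k$ on $F$ for some $k$.* We construct a field $\xi$ for which $\xi\cdot\nabla w$ agrees with $z$ to first order on $F$.

Take $\phi\in C_c^\infty(G')$ equal to $1$ near $F$, and let $\Pi$ be the nearest point projection onto the closed disc of radius $k$ about the origin. The field

$$\xi_0=\phi\,\Pi(\nabla z)/\max(\Delta w,1/k)$$

belongs to $H^1(\mathbb R^2)\cap L^\infty(\mathbb R^2)$ and has the Lebesgue value $\nabla z/\kappa$ at each point of $F$.

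Let $\varrho$ be the regularized distance to $F$ [17, Chapter VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,F)$, it is smooth off $F$, and $|D^j\varrho|\lesssim\varrho^{1-j}$. Put $\varrho_\delta=\delta\vartheta(\varrho/\delta)$, where $\vartheta$ is smooth and nondecreasing, $\vartheta=1$ on $[0,\frac12]$, and $\vartheta(r)=r$ for $r\ge2$. With a standard mollifier $\varphi$, define the smooth fields

$$\xi_\delta(x)=\int\xi_0(x-\varrho_\delta(x)x')\,\varphi(x')\,dx'.$$

The chain rule gives, uniformly in $\delta$,

$$|\xi_\delta|\lesssim1,\qquad|\nabla\xi_\delta|+\varrho_\delta|D^2\xi_\delta|\lesssim\mathcal M(|\nabla\xi_0|)\in L^2(\mathbb R^2),$$

where $\mathcal M$ is the Hardy-Littlewood maximal operator. On $\operatorname{supp}\phi$ we have $|\nabla w|\lesssim\operatorname{dist}(\cdot,F)\lesssim\varrho_\delta$. Since also $D^2w\in L^\infty(G')$ and $D^3w\in L^2(G')$, the functions $v_\delta=\phi\,\xi_\delta\cdot\nabla w$ are bounded in $H^2(\Omega)$.

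As $\delta\to0$, the fields $\xi_\delta$ converge at every point to a bounded field $\xi$ with $\xi=\nabla z/\kappa$ on $F$. Hence $v_\delta\rightharpoonup v=\phi\,\xi\cdot\nabla w$ in $H^2(\Omega)$, and $v=0$ on $F$. At every point of $F$ we have $\nabla v_\delta=D^2w\,\xi_\delta\to\nabla z$ by (5.1). Passing to convex combinations that converge strongly in $H^2(\Omega)$, we conclude that $\nabla v=\nabla z$ q.e. on $F$.

Let $\chi_n$ be the cutoffs of Lemma 2.1 for $z-v$. Using $\chi_n\phi\,\xi_\delta$ in (d) and letting $\delta\to0$, we get $b(z,\chi_nv)=-\int\chi_n\phi\,\xi\cdot\nabla z\,d\lambda$. Therefore, by (5.2),

$$\sigma(F)=\lim_{n\to\infty}b(z,\chi_nv)=-\int_F\frac{|\nabla z|^2}{\kappa}\,d\lambda\le0,$$

which is again a contradiction. □

### 5.2. The Improved Error Estimate

**Theorem 5.1.** *Let the data be fixed and satisfy* (i)–(iii)*, and let the meshes be as in Section 3. For both FEMs we have, as $h\to0$,*

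$$\|\bar y-\bar y_h\|_{H^1(\Omega)}+\|R_h\bar y-\bar y_h\|_{L^\infty(\Omega)}=o\big(|\ln h|^{\frac12}h\big),$$

*and $(\bar u-\bar u_h)/(|\ln h|^{1/2}h)$ converges weakly to zero in $L^2(\Omega)$.*

*Proof.* The functions $z_h=e_h/t$ are bounded in $V$. Suppose that $z_h\rightharpoonup z$ in $V$ along a sequence $h\to0$. The convergence is then strong in $H^1(\Omega)\cap C(\bar\Omega)$. We verify the hypotheses of Lemma 5.1, using $h/t\to0$.

Condition (b) follows from (4.11) and $\operatorname{supp}\lambda_h\subset\{w\le Ct\}$. Condition (d) follows from Lemma 4.4.

Since $\lambda_h$ converges weakly to $\lambda$, every point of $\operatorname{supp}\lambda$ is a limit of points of $\operatorname{supp}\lambda_h$. The two inequalities in (4.10) therefore give (a).

For nonnegative $\phi\in C_c^\infty(\Omega)$, (4.10) and (4.11) imply

$$b(z_h,\phi z_h)\le C\int\phi\,d(\lambda_h+\lambda)+o(1).$$

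The left-hand side is the sum of the weakly lower semicontinuous term $\beta\int\phi|\mathscr Lz_h|^2dx$ and terms that converge to their values at $z$. This gives (c).

Hence $z=0$, so the whole family $z_h$ converges weakly to zero in $V$. The theorem follows from the compact embedding of $V$, (4.1), (4.7) and (4.9). □

**Remark 5.1.** For quasi-uniform meshes on a convex domain, an inverse estimate gives $\|\bar y-R_h\bar y\|_{L^\infty(\Omega)}\lesssim h$. In that case $\|\bar y-\bar y_h\|_{L^\infty(\Omega)}=o(|\ln h|^{1/2}h)$ as well.

## 6. The Lower Bounds

From now on

$$\Omega=(-2,2)^2,\qquad\beta=1,\qquad g=0,\qquad y_d(x)=\Lambda\cos(\pi x_2/2),\tag{6.1}$$

where the absolute constant $\Lambda$ will be fixed in Lemma 6.3. On this domain $\|\cdot\|_V$ is equivalent to the $H^2(\Omega)$ norm. We take

$$G=(-\tfrac32,\tfrac32)\times(-\tfrac12,\tfrac12),\qquad G'=(-\tfrac74,\tfrac74)\times(-1,1).$$

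We also fix $\theta\in C_c^\infty(-\frac12,\frac12)$ with $0\le\theta\le1$ and $\theta=1$ on $[-\frac14,\frac14]$.

### 6.1. The Meshes

Let $s=2^{-n}$ with $n$ a large integer, let $h=\sqrt2\,s$, and let $H$ be the largest integer power of $2$ with $H^3\le t^2$. Then

$$H^{\frac32}\le t\le\sqrt8\,H^{\frac32},\qquad\ln(H/s)=\big(\tfrac13+o(1)\big)|\ln h|.\tag{6.2}$$

Divide $\Omega$ into squares of side $s$. Cut the square $Q$ with center $c_Q=(c_1,c_2)$ along its diagonal of slope

$$\epsilon_Q=\operatorname{sign}\big(\sin(\pi c_1/H)\sin(\pi c_2/H)\big).$$

The resulting mesh $\mathscr T_h^*$ is the uniform refinement of a Union Jack mesh with vertices $P_{ij}=(iH,jH)$.

**Lemma 6.1.** *Let $y$ range over a bounded subset of $C^{2,1/2}(\bar\Omega)$. Uniformly in $y$ and in the vertices $p\in G$ of $\mathscr T_h^*$,*

$$(R_hy-y)(p)=-(-1)^{i+j}\,\frac{s^2\Delta y(p)}{6\pi}\,\ln\frac{H}{s+|p-P_{ij}|}+o(t^2),\tag{6.3}$$

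*where $P_{ij}$ is a coarse vertex nearest to $p$.*

*Proof.* Let $\mathsf Sv(p)=\sum_{p'}(v(p)-v(p'))$, where $p'$ runs over the four nearest grid points. This is the interior stiffness stencil for any choice of diagonals.

We first construct a grid function $\Phi$ on $s\mathbb Z^2$ such that $\mathsf S\Phi=(-1)^{i+j}$ at $P_{ij}$, $\mathsf S\Phi=0$ elsewhere, and

$$\Phi(p)=\frac{(-1)^{i+j}}{2\pi}\ln\frac{H}{s+|p-P_{ij}|}+O(1).\tag{6.4}$$

On $\mathbb Z^2$ the operator $\mathsf S$ has a fundamental solution $\mathfrak g(k)=-\frac1{2\pi}\ln|k|+O(|k|^{-2})$ [14, Theorem 4.4.4]. With $N=H/s$, the function

$$\Psi(k)=\theta(|k|/N)\Big(\mathfrak g(k)+\frac{\ln N}{2\pi}\Big)$$

satisfies $\mathsf S\Psi=\delta_0+O(N^{-2})$. The sum $\sum_{i,j}(-1)^{i+j}\Psi((p-P_{ij})/s)$ therefore satisfies (6.4), and it solves the required equation up to a $2H$-periodic residual of mean zero and size $O(N^{-2})$.

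On the discrete torus, the eigenvalue of $\mathsf S$ with frequency $k$, $|k_1|,|k_2|\le N$, is at least $c|k|^2/N^2$. Since $\sum_{k\ne0}|k|^{-4}<\infty$, the Cauchy-Schwarz inequality and Parseval's identity show that the residual is removed by a bounded correction. This gives $\Phi$. Note that (6.4) implies $s^2\sum_{p\in\bar\Omega}\Phi(p)^2\lesssim1$.

Now let $y\in C_c^\infty(\Omega)$ be fixed, and let $v\in V_h$. Write $\square_Qv=v_{NE}-v_{NW}-v_{SE}+v_{SW}$ for the mixed difference over the corners of $Q$. A direct calculation for quadratic polynomials and Taylor's theorem give

$$\int_Q\nabla(y-I_hy)\cdot\nabla v\,dx=-\frac{s^2}{12}\big(\epsilon_Q\Delta y+4\partial_1\partial_2y\big)(c_Q)\,\square_Qv+O\big(s^2\|\nabla v\|_{L^1(Q)}\big).$$

For $f\in C_c^\infty(\Omega)$ we have $f(c_Q)\square_Qv=\square_Q(fv)+O(\|v\|_{W^{1,1}(Q)})$. Summation by parts gives

$$\sum_Q\square_Q(fv)=0,\qquad\sum_Q\epsilon_Q\square_Q(fv)=4\sum_{i,j}(-1)^{i+j}(fv)(P_{ij}).$$

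Hence, with $f=\Delta y$,

$$a(R_hy-I_hy,v)=-\frac{s^2}3\sum_{i,j}(-1)^{i+j}(fv)(P_{ij})+O\big(s^2\|v\|_{H^1(\Omega)}\big).$$

On the other hand, $|\mathsf S(fv)(p)-f(p)\mathsf Sv(p)|\lesssim s\|v\|_{H^1(B(p,h))}$, and so

$$\begin{aligned}a(I_h(f\Phi),v)&=\sum_p\Phi(p)\,\mathsf S(fv)(p)+O\big(\|v\|_{H^1(\Omega)}\big)\\&=\sum_{i,j}(-1)^{i+j}(fv)(P_{ij})+O\big(\|v\|_{H^1(\Omega)}\big).\end{aligned}$$

Thus $R_hy-I_hy+\frac{s^2}3I_h(f\Phi)$ is $O(s^2)$ in $H^1(\Omega)$. By (4.2) it is $o(t^2)$ in $L^\infty(\Omega)$, which proves (6.3) for this $y$.

Finally, given $\delta>0$, every member of a bounded subset of $C^{2,1/2}(\bar\Omega)$ lies within $\delta$ in $W^{2,\infty}(G')$ of one of finitely many functions in $C_c^\infty(\Omega)$. By (4.4) and the usual $L^2$ error estimate, the difference contributes at most $C\delta t^2+C_\delta h^2$ to either side of (6.3). □

### 6.2. The Obstacles

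For each open interval $I\subset(-1,1)$ fix $\chi_I\in C_c^\infty(I)$ with $0\le\chi_I\le1$ and $\int\chi_I^2\ge|I|/2$. A *ripple* on $I$ is a function

$$E_{I,h}(x)=t\,\chi_I(x_1)^2\cos(\pi x_1/H)\,\theta(x_2/H),$$

where $h$ is so small that $8t\le H\le\frac12$ and $|\chi_I^{(j)}|\le H^{-j}$ for $j\le3$. A *profile* $E$ is a finite, possibly empty, sum of ripples on disjoint intervals, each with its own value of $h$.

Given a profile $E$, put

$$w_E(x)=(x_2-E(x))^2+(|x_1|-1)_+^4,\qquad\int v\,d\lambda_E=\int_{-1}^1v\big(x_1,E(x_1,0)\big)\,dx_1.$$

The zero set of $w_E$ is the graph $\Gamma_E$ of $E(\cdot,0)$ over $[-1,1]$, which is the support of $\lambda_E$. Define $\bar y_E\in V$ and $\psi_E$ by

$$b(\bar y_E,z)=(y_d,z)-\int z\,d\lambda_E\quad\forall\,z\in V,\qquad\psi_E=\bar y_E+w_E.\tag{6.5}$$

**Lemma 6.2.** *For fixed $\Lambda$, the functions $w_E$, $\bar y_E$ and $\psi_E$ are bounded in $H^3(\Omega)\cap C^{2,1/2}(\bar\Omega)$ independently of $E$, and $\partial\psi_E/\partial n=4$. The optimal state and multiplier for the obstacle $\psi_E$ are $\bar y_E$ and $\lambda_E$. There are absolute constants $c,C>0$ such that $-\Delta\bar y_E\ge c\Lambda-C$ on $G$ for all $\Lambda>0$.*

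*Proof.* Each ripple adds the function

$$W_{I,h}=E_{I,h}^2-2x_2E_{I,h}$$

to $w_E$. It is supported in $I\times(-H/2,H/2)$, and $|D^jW_{I,h}|\lesssim tH^{1-j}\lesssim H^{5/2-j}$ for $j\le3$. Hence $\|W_{I,h}\|_{H^3(\Omega)}^2\lesssim|I|$ and $\|W_{I,h}\|_{C^{2,1/2}(\bar\Omega)}\lesssim1$. Since the intervals are disjoint, the bounds for $w_E$ follow.

We have $\bar y_E=y_d/(1+(1+\pi^2/4)^2)-Y$, where $b(Y,z)=\int z\,d\lambda_E$ for $z\in V$. Integration along vertical segments gives

$$\int|v|\,d\lambda_E\le C\|v\|_{W^{1,1}(G)}.\tag{6.6}$$

After even reflections, $Y$ therefore solves $(\mathscr L^2+1)Y=\lambda_E$ on a torus, with a right-hand side that is bounded in $W^{-1,4}$. So $Y$ is bounded in $W^{3,4}(\Omega)\subset H^3(\Omega)\cap C^{2,1/2}(\bar\Omega)$ independently of $E$ and $\Lambda$. This gives the remaining bounds and the inequality for $\Delta\bar y_E$.

On $\partial\Omega$ we have $\partial\psi_E/\partial n=\partial w_E/\partial n=4$. Finally, for $y\in V$ with $y\le\psi_E$,

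$$b(\bar y_E,y-\bar y_E)-(y_d,y-\bar y_E)=\int(\psi_E-y)\,d\lambda_E\ge0,$$

so $\bar y_E$ is optimal. □

Since $w_E\ge1/16$ outside $G$, all the estimates of Section 4 hold uniformly over the obstacles $\psi_E$.

### 6.3. The Effect of One Ripple

We write $H^{-m}(U)$ for the dual of $H_0^m(U)$, where $m\ge0$ is an integer. Thus $H^0(U)=L^2(U)$.

**Lemma 6.3.** *There is an absolute constant $\Lambda$ with the following property. Let $E^\circ$ be a fixed profile and let $I$ be disjoint from its intervals. Let $\bar y$ and $\bar y_h$ be the continuous and discrete states for the obstacle $\psi_{E^\circ+E_{I,h}}$ and the mesh $\mathscr T_h^*$. Then, for both FEMs, every $m\ge0$ and every nonempty open $U\subset\Omega$,*

$$\liminf_{h\to0}\,t^{-1}\|\bar y-\bar y_h\|_{H^{-m}(U)}>0.$$

*Proof.* In this proof $\psi$, $\bar y$, $\lambda$ and $w=w_{E^\circ}+W_{I,h}$ depend on $h$. Suppose that the assertion fails. By (4.9), there is a sequence $h\to0$ along which $e_h/t\rightharpoonup z$ in $V$, with $z=0$ on $U$.

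By Lemma 4.1, the supports of $\lambda$ and $\lambda_h$ eventually lie in any given neighborhood of $\Gamma_{E^\circ}$. So (4.11) implies $\mathscr L^2z+z=0$ in the connected set $\Omega\setminus\Gamma_{E^\circ}$. There $z$ is real analytic, and hence $z=0$. Thus

$$e_h/t\rightharpoonup0\ \text{ in }V,\qquad\|e_h\|_{H^1(\Omega)}=o(t).\tag{6.7}$$

Applying (6.6) and its analog for horizontal segments to $|\nabla e_h|^2$, we also get

$$\int|\nabla e_h|\,d\lambda+\sup_{|x_2|\le1/4}\int_{-1}^1|\nabla e_h(x_1,x_2)|\,dx_1=o(t).\tag{6.8}$$

We will show that $\lambda_h$ concentrates near the crests of the ripple, and that this contradicts Lemma 4.4. Put

$$\chi(x)=\chi_I(x_1)\theta(x_2),\qquad\nu_h=2H\sum_j\delta_{(2jH,0)}.$$

The three measures $\chi^2\lambda$, $\chi^2\lambda_h$ and $\chi^2\nu_h$ converge weakly to the measure $\chi_I^2\,dx_1$ on the $x_1$-axis.

*Step 1: the remainder is negligible.* Let $\pi_h=\chi^2(\lambda_h+\nu_h)$. We claim that

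$$\int|\rho_h|\,d\pi_h=o(t^2).\tag{6.9}$$

Fix a small $\delta>0$. By Lemma 4.2, (4.3), (4.5) and an inverse estimate, every vertex $p\in G$ satisfies

$$|\rho_h(p)|\le C|\ln h|^{\frac12}|r_h|_{H^1(B(p,\delta))}+C_\delta ht.$$

Weak convergence gives $\sup_x\pi_h(B(x,\delta))\le C\delta$ for small $h$. By Fubini's theorem,

$$\int|r_h|_{H^1(B(p,\delta))}^2\,d\pi_h(p)\le C\delta(ht)^2.$$

Hence $\int|\rho_h|\,d\pi_h\le C\delta^{1/2}t^2+C_\delta ht$, and (6.9) follows.

*Step 2: comparison with $\nu_h$.* Let

$$A=-\frac{\Delta\bar y}{36\pi},\qquad J=t^2A-(R_h\bar y-\bar y)+w.$$

By (4.8), $\psi-\bar y_h=J-t^2A+e_h+\rho_h$. This function is nonnegative at the vertices and vanishes on $\operatorname{supp}\lambda_h$, so its integral against $\chi^2(\lambda_h-\nu_h)$ is nonpositive. The functions $A$ are bounded in $C^{0,1/2}(\bar\Omega)$, and therefore $\int\chi^2A\,d(\lambda_h-\nu_h)\to0$. With $f=\chi^2e_h$ and (6.9), we obtain

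$$\int\chi^2J\,d\lambda_h\le\int\chi^2J\,d\nu_h+\int f\,d(\nu_h-\lambda)-\int f\,d(\lambda_h-\lambda)+o(t^2).\tag{6.10}$$

At the points $(2jH,0)\in\operatorname{supp}\chi$ we have $w\le t^2$, and $R_h\bar y-\bar y=t^2A+o(t^2)$ by (6.2) and (6.3). So the first term on the right-hand side of (6.10) is at most $t^2|I|+o(t^2)$.

Let $X=\|D^2(\chi e_h)\|=\|\Delta(\chi e_h)\|$. By (4.11) and (6.7),

$$\int f\,d(\lambda_h-\lambda)=b(e_h,\chi^2e_h)+O(ht)=X^2+o(t^2),\qquad\|D^2f\|\le X+o(t).$$

Over $I$ the support of $\lambda$ lies in $|x_2|\le t$. Hence $\int f\,d\lambda=\int f(x_1,0)\,dx_1+o(t^2)$ by (6.8). Let $Q_j$ be the square of side $2H$ centered at $(2jH,0)$. The midpoint rule is exact for affine functions, so the Bramble-Hilbert lemma on these squares gives

$$\Big|\int f\,d\nu_h-\int f(x_1,0)\,dx_1\Big|\le CH^2\sum_j|f|_{H^2(Q_j)}\le C_0\,t\,|I|^{\frac12}\|D^2f\|,$$

where $C_0$ is absolute. Since $C_0t|I|^{1/2}X-X^2\le C_0^2t^2|I|/4$, we conclude from (6.10) that

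$$\int\chi^2J\,d\lambda_h\le C_1t^2|I|+o(t^2),\qquad C_1=1+C_0^2/4.\tag{6.11}$$

The constant $C_1$ does not depend on $\Lambda$, $E^\circ$ or $I$.

*Step 3: concentration at the crests.* By Lemma 6.2, the choice of $\Lambda$ allows us to ensure $A\ge A_0$ on $G$ for any prescribed $A_0>0$. Let

$$Z=\bigcup_j\{x:\ |x_1-2jH|<H/4,\ |x_2|<H/4\}.$$

By Lemma 6.1, $J\ge w-o(t^2)\ge-o(t^2)$ at all vertices in $\operatorname{supp}\chi$. At those outside $Z$ we claim that $J\ge A_0t^2-o(t^2)$.

If $|x_2|\ge H/4$, this holds because $w\ge H^2/64$ and $H/t\to\infty$. Otherwise the vertex has distance at least $H/4$ from every $P_{ij}$ with $i+j$ even, and then $R_h\bar y-\bar y\le o(t^2)$ by (6.3). Therefore (6.11) yields

$$\int_{\Omega\setminus Z}\chi^2\,d\lambda_h\le C_1|I|/A_0+o(1).\tag{6.12}$$

*Step 4: the net force.* Consider

$$v_h=-t^{-1}\partial_2W_{I,h}=2t^{-1}\big(E_{I,h}+(x_2-E_{I,h})\,\partial_2E_{I,h}\big)\in C_c^\infty(G).$$

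We have $\|v_h\|_V\lesssim t^{-1}$, and $|v_h|\le C_2\chi^2$ with an absolute constant $C_2$. For $|x_2|\le H/4$ we have $v_h=2\chi^2\cos(\pi x_1/H)$. It follows that $v_h\ge\chi^2$ on $Z$, and that $\int v_h\,d\lambda\to0$ by the Riemann-Lebesgue lemma.

We now fix $\Lambda$ so that we can take $A_0=4C_1(1+C_2)$. Then (4.11) and (6.12) give

$$b(e_h,v_h)=\int v_h\,d\lambda_h+o(1)\ge\frac{|I|}2-(1+C_2)\frac{C_1|I|}{A_0}-o(1)=\frac{|I|}4-o(1).\tag{6.13}$$

On the other hand, take $\xi=(0,\phi)$ in Lemma 4.4, where $\phi\in C_c^\infty(G')$ equals $1$ on $G$. Since $\xi\cdot\nabla w=\phi\,\partial_2w_{E^\circ}-tv_h$, we find

$$t\,b(e_h,v_h)=b(e_h,\phi\,\partial_2w_{E^\circ})+\int\partial_2e_h\,d\lambda+O(h).$$

The function $\phi\,\partial_2w_{E^\circ}\in V$ is independent of $h$. By (6.7) and (6.8) the right-hand side is $o(t)$, which contradicts (6.13). □

### 6.4. Concrete Lower Bounds

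Let $\Lambda$ in (6.1) be the constant from Lemma 6.3. Taking $E^\circ=0$ and $I=(-1,1)$, we obtain the following worst case result from Lemmas 4.1, 6.2 and 6.3.

**Theorem 6.1.** *For the data* (6.1) *and the meshes $\mathscr T_h^*$ there are obstacles $\psi^h$, bounded in $H^3(\Omega)\cap C^{2,1/2}(\bar\Omega)$ and satisfying $\partial\psi^h/\partial n=4$, with the following property. For every $m\ge0$ and every nonempty open $U\subset\Omega$ there are $c,C>0$ such that, for both FEMs and all sufficiently small $h=2^{1/2-n}$, the continuous and discrete states for $\psi^h$ satisfy*

$$c\,|\ln h|^{\frac12}h\le\|\bar y-\bar y_h\|_{H^{-m}(U)}\le C\,|\ln h|^{\frac12}h.$$

By Theorem 5.1, no fixed obstacle can have this property. The next theorem shows that a fixed obstacle can come arbitrarily close to it along a subsequence.

**Theorem 6.2.** *Let $\omega$ be any positive function with $\omega(h)\to0$ as $h\to0$. For the data* (6.1) *there exist an obstacle $\psi\in H^3(\Omega)\cap C^{2,1/2}(\bar\Omega)$ with $\partial\psi/\partial n=4$ and a sequence $h_k\to0$ such that, on the meshes $\mathscr T_{h_k}^*$,*

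$$\lim_{k\to\infty}\frac{\|\bar y-\bar y_{h_k}\|_{H^{-m}(U)}}{\omega(h_k)\,|\ln h_k|^{\frac12}h_k}=\infty$$

*for both FEMs, every $m\ge0$ and every nonempty open $U\subset\Omega$.*

*Proof.* We use a gliding hump argument. Constants belong to $V$ and $V_h$, so the continuous and discrete problems are uniquely solvable for every $\psi\in C(\bar\Omega)$, and their solutions are locally bounded functions of $\psi$.

Let $y$ and $y'$ be the optimal states for two obstacles at uniform distance $\delta$. Testing the two variational inequalities with $y'-\delta$ and $y-\delta$ and adding gives

$$b(y-y',y-y')\le\delta\big(2(y_d,1)-b(y+y',1)\big).$$

The same argument applies to the discrete problems. Hence $\bar y$ and, for fixed $h$, $\bar y_h$ depend continuously in $L^2(\Omega)$ on $\psi\in C(\bar\Omega)$.

Let $U_1,U_2,\dots$ be the discs in $\Omega$ with rational centers and radii. Denote by $\mathcal E_k(\psi,h)$ the minimum of $\|\bar y-\bar y_h\|_{H^{-k}(U_j)}$ over $j\le k$ and over the two FEMs on $\mathscr T_h^*$. It is continuous in $\psi$.

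Put $I_k=(2^{-k},2^{1-k})$ and $E_0=0$. We choose $h_k$ and $\delta_k>0$ inductively, and set $E_k=E_{k-1}+E_{I_k,h_k}$ and $\psi_k=\psi_{E_k}$. By (6.5) and the compact embedding of $V$ in $C(\bar\Omega)$, the obstacles $\psi_{E_{k-1}+E_{I_k,h}}$ converge uniformly to $\psi_{k-1}$ as $h\to0$. By Lemma 6.3 and $\omega(h)\to0$, we can therefore choose $h_k\le2^{-k}$ so that

$$\mathcal E_k(\psi_k,h_k)>k\,\omega(h_k)\,t_{h_k},\qquad\|\psi_k-\psi_{k-1}\|_{L^\infty(\Omega)}\le2^{-k}\min(1,\delta_1,\dots,\delta_{k-1}).$$

We then choose $\delta_k$ so that the first inequality persists for all obstacles within uniform distance $\delta_k$ of $\psi_k$.

The functions $\psi_k$ converge uniformly to a function $\psi$ with $\|\psi-\psi_k\|_{L^\infty(\Omega)}\le\delta_k$ for all $k$. By Lemma 6.2, $\psi\in H^3(\Omega)\cap C^{2,1/2}(\bar\Omega)$ and the convergence holds in $C^2(\bar\Omega)$, so $\partial\psi/\partial n=4$.

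Given $m$ and $U$, choose $j$ with $U_j\subset U$. For $k\ge\max(m,j)$ we have

$$\|\bar y-\bar y_{h_k}\|_{H^{-m}(U)}\ge\mathcal E_k(\psi,h_k)>k\,\omega(h_k)\,t_{h_k}.\qquad\square$$

**Remark 6.1.** Take $\omega(h)=|\ln h|^{-1/2}$. Then $\|\bar y-\bar y_{h_k}\|/h_k\to\infty$. On the other hand, $I_h\bar y$ satisfies the discrete state constraint and $\|\bar y-I_h\bar y\|_{H^1(\Omega)}\lesssim h$. So even the $L^2$ error of the discrete state is not bounded by a multiple of the best admissible approximation error in $H^1$.

**Remark 6.2.** Theorem 5.1 cannot be derived from a better control estimate. For the fixed obstacle $\psi_E$ with $E=0$, that theorem provides (6.7). The derivation of (6.13), with $I=(-1,1)$ and the same test functions $v_h$, remains valid without the ripple in the obstacle. Since $\|v_h\|_V\lesssim t^{-1}$, it gives $\|\bar u-\bar u_h\|\ge c\,|\ln h|^{1/2}h$ on $\mathscr T_h^*$ for small $h$.

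## 7. Concluding Remarks

Under (i)–(iii) and for $\tau=1$, Theorems 5.1 and 6.2 determine how far the state estimates in (1.3) can be improved for fixed data: $O$ can be replaced by $o$, and no smaller function of $h$ can replace $|\ln h|^{1/2}h$. Passing to weaker norms, or to subdomains away from the active set, does not change this.

Our lower bounds use meshes with an intermediate scale $H\approx t^{2/3}$, and ripples whose amplitude $H^{3/2}$ is critical for the $H^3$ norm. They do not contradict the higher rates observed in [5] on refinements of a fixed coarse mesh. We have not determined whether the state error is $O(h)$ on all quasi-uniform meshes of a convex polygon when the obstacle is smooth.

The restriction to two dimensions enters through the discrete Sobolev inequality, through Lemma 4.3, and through the rank one structure (5.1) of the Hessian on the support of the multiplier. An extension to polyhedral domains would require substitutes for these steps.
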